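# TOTAL DUAL INTEGRALITY OF $b$-MATCHING FOREST CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Consider a mixed graph with a positive integer $b(v)$ at each vertex $v$. A *$b$-matching forest* is a multiset of edges such that each vertex $v$ is a head of at most $b(v)$ of them, and each nonempty vertex set $Z$ spans fewer than $b(Z)$ of the directed ones. For $b\equiv1$ these are the matching forests of Giles, whose constraints were shown to be totally dual integral by Schrijver.

We give an explicit totally dual integral system for the convex hull of the $b$-matching forests. It allows capacities on the undirected edges and, at each vertex, an arbitrary integer polymatroid on the entering directed edges. For ordinary matching forests we prove more: the facet-inducing inequalities alone are totally dual integral, and every objective function has an optimum basis of determinant $\pm1$ among them. Our main tool also reduces the maximum-weight matching forest problem to one weighted matching problem of linear size.

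## 1. Introduction

Matching forests were introduced by Giles [10] to unify matchings and branchings. He solved the maximum-weight problem for them and determined their convex hull and its facets. Schrijver [17] proved that Giles' inequalities are totally dual integral (TDI), extending a theorem of Cunningham and Marsh [3] on matchings.

Later, Takazawa [20] related matching forests to valuated delta-matroids and gave an $O(n^3)$ algorithm. Király and Yokoi [14] derived from Schrijver's theorem a TDI system for mixed edge covers. Higher degrees have been treated for $b$-matchings by Pulleyblank [15], for $b$-branchings and their matroid-restricted version by Kakimura, Kamiyama and Takazawa [12], and for $b$-bibranchings by Takazawa [21]. Matching forests are also an instance of linear matroid parity, but the weighted algorithm of Iwata and Kobayashi [11] for that problem works without an explicit linear description.

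In this paper we extend Schrijver's theorem to a common generalization of matching forests, capacitated $b$-matchings and matroid-restricted $b$-branchings. We also strengthen it in its original setting. We first fix the terminology and write down the inequalities.

A *mixed graph* $(V,E,A)$ has a set $E$ of undirected edges and a set $A$ of directed edges, or *arcs*. Parallel edges and directed loops are allowed; undirected loops are not. An arc $(u,v)$ has *head* $v$, and an undirected edge has both its ends as heads. We write

- $\delta^{\rm head}(v)$ for the set of all edges with head $v$, and $A_v$ for the set of arcs with head $v$;
- $E[U]$ and $A[U]$ for the sets of undirected edges and of arcs with both ends in $U$;
- $\delta(U)$ for the set of undirected edges with exactly one end in $U$.

For a collection $\mathcal L$ of disjoint nonempty subsets of $U$, put
$$\gamma(U,\mathcal L):=E[U]\cup\bigcup_{Z\in\mathcal L}A[Z].$$

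A *matching forest* in a loopless mixed graph is a set of edges, no two sharing a head, that is a forest when directions are ignored. Giles' system for their convex hull is
$$
\begin{array}{rll}
\text{(i)}& x(e)\ge0 & (e\in E\cup A),\\
\text{(ii)}& x(\delta^{\rm head}(v))\le1 & (v\in V),\\
\text{(iii)}& x(\gamma(U,\mathcal L))\le\lfloor |U|-\tfrac12|\mathcal L|\rfloor & (\mathcal L\text{ a partition of }U\subseteq V,\ |\mathcal L|\text{ odd}).
\end{array}\tag{1}
$$

Our generalization uses the following data:

- a positive integer $k$, and positive integers $b(v)$ for $v\in V$;
- an *intersecting family* $\mathcal C$ of nonempty subsets of $V$: if $X,Y\in\mathcal C$ meet, then $X\cap Y,X\cup Y\in\mathcal C$;
- a *polymatroid function* $f$ on $E\cup A$ (integer, nondecreasing and submodular, with $f(\emptyset)=0$) of the form

$$f(F)=\sum_{e\in F\cap E}f(e)+\sum_{v\in V}f(F\cap A_v).\tag{2}$$

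So $f$ consists of a capacity for each undirected edge and an arbitrary polymatroid on each $A_v$. We assume:

(3) for each $v\in V$, distinct numbers in $\{b(v)\}\cup\{\min\{f(F),b(v)\}\mid F\subseteq A_v\}$ differ by at least $k$.

**In the principal case $k=1$, condition (3) always holds.** For larger $k$ it holds, for instance, if $k$ divides each $b(v)$ and each $f(F)$ with $F\subseteq A$. It also holds if $b\ge k$ and the arcs are uncapacitated.

A *$b$-matching forest* for these data is an integer solution of
$$
\begin{array}{rll}
\text{(i)}& x(e)\ge0 & (e\in E\cup A),\\
\text{(ii)}& x(F)\le f(F) & (F\subseteq E\cup A),\\
\text{(iii)}& x(\delta^{\rm head}(v))\le b(v) & (v\in V),\\
\text{(iv)}& x(A[Z])\le b(Z)-k & (Z\in\mathcal C).
\end{array}\tag{4}
$$
Suppose that $k=1$ and that $\mathcal C$ contains all nonempty sets. Then $A=\emptyset$ gives the capacitated $b$-matchings. Taking $E=\emptyset$ and $f$ a matroid rank function gives the matroid-restricted $b$-branchings. Taking $b\equiv1$ and $f$ large gives the matching forests.

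To (4) we add the inequalities
$$x(\gamma(U,\mathcal L))+x(F)\le\Big\lfloor\tfrac12\big(b(U)+b(\cup\mathcal L)-k|\mathcal L|+f(F)\big)\Big\rfloor.\tag{5}$$
Here $U\subseteq V$, the collection $\mathcal L$ consists of disjoint members of $\mathcal C$ contained in $U$, and $F$ is any set of edges outside $\gamma(U,\mathcal L)$, each having a head in $U$. Every $b$-matching forest satisfies (5). Indeed, add (4)(iii) for $v\in U$, (4)(iv) for $Z\in\mathcal L$, and (4)(ii) for $F$. Remove the coefficients equal to 1 by means of (4)(i), divide by 2, and round down.

Our main result, Theorem 2, is that under (2) and (3) *the system (4), (5) is totally dual integral and determines the convex hull of the $b$-matching forests.* Schrijver's theorem is a special case. An example with $k=2$ shows that (3) cannot be omitted.

For ordinary matching forests, Theorem 3 shows that *the facet-inducing inequalities of (1) are already TDI, and contain an optimum basis of determinant $\pm1$ for every objective function.* No smaller system determines the polytope. For matchings, the first assertion is due to Cunningham and Marsh [3]. The second is the unimodular covering property studied by Sebő [19], who considered matchings and arborescences among other examples. It does not follow from total dual integrality in general [1].

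Finally, Section 6 gives an $O(n(m+n\log n))$ algorithm for a maximum-weight matching forest in a mixed graph with $n$ vertices and $m$ edges.

The proof in [17] rests on an exchange property. Our proof of Theorem 2 instead eliminates the arcs. We show that the best weight attainable with a given undirected part is described by one laminar family, which does not depend on that part. What remains is a $b$-matching problem, whose dual solution can be translated back.

## 2. A laminar formula for the arcs

The procedure in the next lemma is that of Fulkerson [7], in the form given by Frank [5] for intersecting families. For arborescences, it is familiar that a single run of its first phase serves every choice of root (cf. [9]). We need this for all sets of roots.

**Lemma 1.** *Let $(V\cup\{o\},\hat A)$ be a directed graph, where $o\notin V$, containing an arc $(o,v)$ for each $v\in V$. Let $\mathcal C$ be an intersecting family of nonempty subsets of $V$, and let $c:\hat A\to\mathbb Z_+$. Then there is a function $y:\mathcal C\to\mathbb Z_+$ with laminar support such that*
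$$\sum_{Z:\ a\text{ enters }Z}y(Z)\le c(a)\qquad(a\in\hat A),\tag{6}$$
*and such that the following holds. For every $R\subseteq V$ there is a set $B_R\subseteq\hat A$ whose arcs have distinct heads in $V\setminus R$, which enters each member of $\mathcal C$ disjoint from $R$, and which satisfies*
$$c(B_R)=\sum_{Z:\ Z\cap R=\emptyset}y(Z).$$

**Proof.** Start with $y=0$. In step $i$, choose an inclusionwise minimal $Z_i\in\mathcal C$ entered by none of $a_1,\dots,a_{i-1}$. Raise $y(Z_i)$ as far as (6) permits, possibly by 0. Let $a_i$ be an arc entering $Z_i$ with equality in (6). The arcs $a_i$ are distinct, so after some number $r$ of steps every member of $\mathcal C$ is entered, and we stop.

An arc entering $X\cap Y$ or $X\cup Y$ enters $X$ or $Y$. So the minimality of $Z_i$ gives:

(7) if $X\in\mathcal C$ meets $Z_i$ and is entered by none of $a_1,\dots,a_{i-1}$, then $Z_i\subseteq X$.

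In particular, the sets $Z_i$ form a laminar family.

Now let $R\subseteq V$, and let $\mathcal C_R$ consist of the members of $\mathcal C$ disjoint from $R$. Starting from $\{a_1,\dots,a_r\}$, examine $a_r,\dots,a_1$ in this order. Delete an arc whenever the remaining arcs still enter every member of $\mathcal C_R$. Let $B_R$ be the result.

For each $a_j\in B_R$ there is a set $X_j\in\mathcal C_R$ that is entered by $a_j$, by no other arc of $B_R$, and by none of $a_1,\dots,a_{j-1}$. If $a_j$ enters $Z_i$, then $i\le j$. Hence by (7):

(8) if $a_j\in B_R$ enters $Z_i$, then $Z_i\subseteq X_j$.

Moreover:

(9) no two distinct arcs $a_j,a_l\in B_R$ have both heads in $X_j\cap X_l$.

Otherwise $X_j\cup X_l$ belongs to $\mathcal C_R$, so it is entered by an arc of $B_R$. This arc must be $a_j$ or $a_l$, and therefore it enters both $X_j$ and $X_l$, a contradiction.

By (9) the heads of the arcs in $B_R$ are distinct. They lie outside $R$, since the sets $X_j$ do. By (8) and (9), a set $Z_i$ is entered by no arc of $B_R$ if it meets $R$, and by exactly one otherwise. As each $a_j$ gives equality in (6), the formula for $c(B_R)$ follows. ∎

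For the rest of this section, fix data satisfying (2) and (3), with $f(a)\ge1$ for each arc $a$. Fix also $w:E\cup A\to\mathbb Z$, and let $\nu$ be the maximum weight of a $b$-matching forest. We write $\alpha^+:=\max\{\alpha,0\}$ and
$$d_x(v):=x(\delta(\{v\})),\qquad d_x(Z):=\sum_{v\in Z}d_x(v).$$

Add a vertex $o$ and, for each $v\in V$, an arc $o_v=(o,v)$ of weight 0. Let $\hat A$ be the enlarged arc set, let $\hat A_v:=A_v\cup\{o_v\}$, and let $\delta^{\rm in}(Z)$ be the set of arcs of $\hat A$ entering $Z$. We extend every $x\in\mathbb R^{E\cup A}$ by letting $x(o_v)$ be the slack in (4)(iii). Then
$$x(\hat A_v)=b(v)-d_x(v),\qquad x(\delta^{\rm in}(Z))=b(Z)-d_x(Z)-x(A[Z]).\tag{10}$$

Define a polymatroid function $g_v$ on $\hat A_v$ by
$$g_v(S):=\begin{cases}\min\{f(S),b(v)\}&\text{if }o_v\notin S,\\ b(v)&\text{if }o_v\in S.\end{cases}$$
By (3), its distinct values differ by at least $k$. The *span* of $S$ is the set of arcs $a\in\hat A_v$ with $g_v(S\cup\{a\})=g_v(S)$. It is the largest superset of $S$ with the same value.

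For each integer $t\ge0$, let $F_{v,t}$ be the span of $\{a\in\hat A_v\mid w(a)\ge t\}$. These sets decrease with $t$. They start with $F_{v,0}=\hat A_v$ and are empty for $t>\|w\|_\infty$. For $a\in\hat A_v$, put
$$\tau(a):=\max\{t\mid a\in F_{v,t}\},\qquad c(a):=\tau(a)-w(a)\ge0,$$
and let $\theta(v):=\tau(o_v)$. Then $F_{v,t}=\hat A_v$ for $t\le\theta(v)$, while
$$F_{v,t}\subseteq A_v\quad\text{and}\quad g_v(F_{v,t})=f(F_{v,t})\le b(v)-k\qquad\text{for }t>\theta(v).\tag{11}$$

Let $y$ be given by Lemma 1 for this $c$. Choose an integer $T>\|w\|_\infty+2\sum_Zy(Z)$. Sums over $(v,t)$ will range over all $v\in V$ and all $t$ with $\theta(v)<t\le T$. Define
$$h(x):=\sum_{e\in E}w(e)x(e)+\sum_{v\in V}\theta(v)\big(b(v)-d_x(v)\big)+\sum_{(v,t)}f(F_{v,t}).$$
On $\hat A_v$ we have $w=\tau-c$ and $\tau=\sum_{t=1}^T\chi^{F_{v,t}}$, where $\chi$ denotes the incidence vector. With (10) this gives the identity
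$$w^{\mathsf T}x=h(x)-\sum_{(v,t)}\big(f(F_{v,t})-x(F_{v,t})\big)-\sum_{a\in\hat A}c(a)x(a).\tag{12}$$
Finally, put
$$\varphi(x):=h(x)-\sum_{(v,t)}\big(d_x(v)-b(v)+f(F_{v,t})\big)^+-\sum_{Z\in\mathcal C}y(Z)\big(k-d_x(Z)\big)^+.\tag{13}$$
Both $h$ and $\varphi$ depend only on the restriction of $x$ to $E$.

**Theorem 1.** *Under the assumptions above, let $Q$ be the set of vectors $u\in\mathbb Z^E$ with $0\le u(e)\le f(e)$ for all $e\in E$. If $u\in Q$ and $d_u\le b$, then the maximum weight of a $b$-matching forest that agrees with $u$ on $E$ is $\varphi(u)$. Moreover, $\nu=\max_{u\in Q}\varphi(u)$.*

**Proof.** Let $x$ be a $b$-matching forest agreeing with $u$ on $E$. By (4) and (10),
$$x(F_{v,t})\le\min\{f(F_{v,t}),\,b(v)-d_u(v)\},\qquad x(\delta^{\rm in}(Z))\ge(k-d_u(Z))^+$$
for $t>\theta(v)$ and $Z\in\mathcal C$. Hence (6) and (12) give $w^{\mathsf T}x\le\varphi(u)$. We construct an $x$ attaining this bound.

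Order $V$ so that each set in the support of $y$ is an interval. List the vertices in this order, writing each $v$ exactly $d_u(v)$ times. Colour the entries of the list cyclically with $1,\dots,k$, and let $R_j$ be the set of vertices having an entry of colour $j$. Any set $Z$ meets at most $d_u(Z)$ of the sets $R_j$, and an interval meets exactly $\min\{k,d_u(Z)\}$ of them. So $p:=\sum_{j=1}^k\chi^{B_{R_j}}$ satisfies
$$
\begin{gathered}
p(\hat A_v)\le(k-d_u(v))^+\quad(v\in V),\qquad p(\delta^{\rm in}(Z))\ge k-d_u(Z)\quad(Z\in\mathcal C),\\
c^{\mathsf T}p=\sum_Zy(Z)(k-d_u(Z))^+.
\end{gathered}\tag{14}
$$

We now complete $p$ at each vertex $v$, using arcs of cost 0 only. Write $g,F_t,\theta$ for $g_v,F_{v,t},\theta(v)$. The sets $D_t:=F_t\setminus F_{t+1}$ with $t\ge\theta$ partition $\hat A_v$. On $D_t$ consider the polymatroid function
$$g^t(S):=g(S\cup F_{t+1})-g(F_{t+1}).$$
If $S\subseteq D_t$ is nonempty, then $g^t(S)>0$, because $F_{t+1}$ is its own span. By (3) and (14), it follows that $g^t(S)\ge k\ge p(S)$.

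Start with $q=p$ on $D_t$. Raise $q$ by unit steps on arcs of cost 0 for as long as the inequalities $q(S)\le g^t(S)$ $(S\subseteq D_t)$ allow. At the end, each arc of cost 0 in $D_t$ lies in a tight set. By submodularity, the union $S$ of all tight sets is tight. An arc of $D_t$ of weight at least $t$ has cost 0, so $S\cup F_{t+1}$ contains every arc of $\hat A_v$ of weight at least $t$. Therefore $g^t(S)=g^t(D_t)$, and so $q(D_t)=g^t(D_t)$.

Doing this for all $t\ge\theta$, we obtain $q(F_t)=g(F_t)$. In particular, $q(\hat A_v)=b(v)$. For any $S\subseteq\hat A_v$, submodularity gives
$$q(S)\le\sum_{t\ge\theta}g^t(S\cap D_t)\le\sum_{t\ge\theta}\big(g(S\cap F_t)-g(S\cap F_{t+1})\big)=g(S).$$

Define $x$ on $\hat A_v$ by removing $d_u(v)$ units from $q$, first from $D_\theta$, then from $D_{\theta+1}$, and so on. Then
$$x(F_t)=\min\{g(F_t),\,b(v)-d_u(v)\}\qquad(t\ge\theta).\tag{15}$$
This can be done so that $x\ge p$. Indeed, if $d_u(v)\ge k$, then $p$ vanishes on $\hat A_v$. Otherwise, as $o_v\in D_\theta$, we have $q(D_\theta)\ge k$. Hence $q(D_\theta)-p(D_\theta)\ge d_u(v)$ by (14), and all units can be removed from $q-p$ on $D_\theta$.

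Put $x:=u$ on $E$. By (15) for $t=\theta$, the value $x(o_v)$ is indeed the slack in (4)(iii). So $x$ satisfies (4)(i) and (4)(iii). It satisfies (4)(ii) by (2) and $x\le q$. It satisfies (4)(iv) by (10), (14) and $x\ge p$. Since $p\le x\le q$ on $\hat A$, the cost of $x$ equals that of $p$. Thus (12), (14) and (15) give $w^{\mathsf T}x=\varphi(u)$.

For the last assertion, it suffices to show that a maximizer $u$ of $\varphi$ over $Q$ satisfies $d_u\le b$. Suppose that $d_u(v)>b(v)$, and lower $u(e)$ by 1 on an edge $e$ at $v$ with $u(e)>0$. Then $h$ increases by at least $\theta(v)-w(e)$. The first sum in (13) decreases by at least $T-\theta(v)$, and the second increases by at most $2\sum_Zy(Z)$. By the choice of $T$, the value of $\varphi$ increases, a contradiction. ∎

## 3. Undirected graphs with laminar penalties

We next derive optimality certificates for functions of the form (13). We use the following theorem of Pulleyblank [15] (see also [18, Chapter 31]).

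(16) Let $H$ be a loopless undirected graph and $b':V(H)\to\mathbb Z_+$. The system consisting of $\xi\ge0$, of $\xi(\delta(\{v\}))\le b'(v)$ for $v\in V(H)$, and of $\xi(E[X])\le\lfloor\frac12b'(X)\rfloor$ for all $X\subseteq V(H)$, is TDI and determines an integer polytope.

Both properties persist when some of the inequalities are made equations [16, Theorem 22.2].

Let $(V,E)$ be a loopless undirected graph with capacities $f(e)\in\mathbb Z_+$. Let $(Z_i\mid i\in I)$ be a finite laminar family of nonempty subsets of $V$, with repetitions allowed. Each index $i$ has one of two types and an associated function $\ell_i$ on $\mathbb R^E$:

- a *lower* index has $\ell_i(x)=k-d_x(Z_i)$;
- an *upper* index has $|Z_i|=1$ and $\ell_i(x)=d_x(Z_i)-\beta_i$, for some integer $\beta_i\ge k$.

Introduce a variable $s_i$ for each $i\in I$. We call the following affine functions of $(x,s)$ *basic*:
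$$x(e),\qquad f(e)-x(e),\qquad s_i,\qquad s_i-\ell_i(x).$$
Those of the first two kinds are *edge functions*.

An integer affine function $G$ is *even* if every variable has an even coefficient. In that case $\langle G\rangle$ denotes $\frac12G$ with its constant term rounded down. This operation commutes with integer affine substitutions.

Suppose that the sets $Z_i$ $(i\in J)$ are disjoint, with union $U$, and let $F\subseteq\delta(U)$. Then the following function is even:
$$G_{J,F}:=\sum_{i\in J}\big(2s_i-\ell_i(x)\big)+\sum_{e\in F}\big(f(e)-x(e)\big)+x(\delta(U)\setminus F).\tag{17}$$

**Lemma 2.** *Let $h$ be an integer affine function on $\mathbb R^E$. Let $\mu$ be the maximum of $h(x)-\sum_i\ell_i(x)^+$ over the integer vectors $x$ with $0\le x(e)\le f(e)$ for all $e$. Then the function*
$$\mu-h(x)+\sum_{i\in I}s_i\tag{18}$$
*is a nonnegative integer combination of basic functions, functions $\langle G_{J,F}\rangle$, and the constant 1.*

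**Proof.** We first show:

(19) the function (18) is a sum of basic functions and of functions $\langle G\rangle$, where each $G$ is even and is a sum of basic functions.

For this we use the standard reduction of bidirected systems to $b$-matchings ([4], [18, Chapter 36]; for laminar constraints compare [13]).

Take nonnegative variables $x_{e,v}$ for each $e\in E$ and each end $v$ of $e$, together with nonnegative variables $\bar x_e$, $s_i$ and $\bar s_i$. Impose the equations
$$x_{e,v}+\bar x_e=f(e),\qquad \bar s_i=s_i-\ell_i,$$
where in $\ell_i$ we write $d_x(v)$ as $\sum_{e}x_{e,v}$. The solutions of these equations are parametrized by $(x,s)$, and each variable is then a basic function. The maximum of $h-\sum_is_i$ over the nonnegative integer solutions is $\mu$. Let $(x^*,s^*)$ attain it. Choose an integer $N$ that exceeds every basic function at $(x^*,s^*)$ by at least 2.

The equation of $i$ says that $d_x(Z_i)\pm(s_i-\bar s_i)$ equals a given integer. Arrange $I$ as a rooted forest according to inclusion of the sets $Z_i$, placing equal sets in a chain. From the equation of each index subtract the original equations of its children. In the resulting equivalent system, each variable occurs in one or two equations, with coefficients $\pm1$.

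Replace each term $-\xi$ by $\xi'-N$, where $\xi'$ is a new nonnegative variable, and add the equation $\xi+\xi'=N$. If a variable $\xi$ occurs in only one equation, add the constraint $\xi\le N$. Now each variable occurs in exactly two constraints, with coefficient 1. The point $(x^*,s^*)$ still gives a solution. So the right-hand sides are nonnegative integers, and the maximum is still $\mu$.

Regard the constraints as the vertices and the variables as the edges of a graph $H$, and apply (16). Modulo the equations, (18) is a sum of variables, of slacks $N-\xi$, and of slacks of inequalities for sets $X\subseteq V(H)$. Each of these terms vanishes at $(x^*,s^*)$. The slack for $X$ equals $\langle G\rangle$, where $G$ is the sum of the slacks of the constraints in $X$ and of the variables on the edges leaving $X$. If this term occurs, then $G\le1$ at $(x^*,s^*)$.

In terms of $(x,s)$, each variable and each slack of a vertex constraint of $H$ is zero, a basic function, or $N$ minus a basic function. All are nonnegative at $(x^*,s^*)$, and those of the last kind are at least 2. So those of the last kind occur neither as terms nor within any $G$. This proves (19).

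It remains to express each $\langle G\rangle$ in (19) as a combination of the required kind. We may discard from $G$ a nonnegative integer, or twice a basic function, since this lowers $\langle G\rangle$ by an admissible term. As the coefficient of each $s_i$ is even, we may therefore assume that
$$G=\sum_{i\in J}(2s_i-\ell_i)+\text{a sum of edge functions}$$
for some $J\subseteq I$.

Suppose that $Z_i$ meets $Z_j$ for distinct $i,j\in J$. If both indices are lower, let $Z_i\subseteq Z_j$. If both are upper, let $\beta_i\le\beta_j$. In these two cases $\ell_i-\ell_j$ equals $d_x(Z_j\setminus Z_i)$ or $\beta_j-\beta_i$ respectively, and
$$(2s_i-\ell_i)+(2s_j-\ell_j)=2(s_i-\ell_i)+2s_j+(\ell_i-\ell_j).$$
If $i$ is upper and $j$ is lower, then $Z_i\subseteq Z_j$, and
$$(2s_i-\ell_i)+(2s_j-\ell_j)=2s_i+2s_j+d_x(Z_j\setminus Z_i)+(\beta_i-k).$$
In every case, only edge functions remain after discarding. So we can remove $i$ and $j$ from $J$.

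Hence we may assume that the sets $Z_i$ $(i\in J)$ are disjoint, with union $U$. Two edge functions of the same edge $e$ are equal or add up to $f(e)$, so they can be discarded together. Thus each edge contributes at most one edge function. Since $G$ is even, an edge contributes one precisely when it belongs to $\delta(U)$. So $G=G_{J,F}$ for some $F\subseteq\delta(U)$. ∎

## 4. Total dual integrality of $b$-matching forest constraints

**Theorem 2.** *Let $(V,E,A)$ be a mixed graph, let $k$ and $b(v)$ $(v\in V)$ be positive integers, let $\mathcal C$ be an intersecting family, and let $f$ be a polymatroid function of the form (2). If $k=1$, or more generally if (3) holds, then the system (4), (5) is totally dual integral and determines the convex hull of the $b$-matching forests.*

**Proof.** View the slack of each inequality in (4) and (5) as an affine function of $x$. Let $\Sigma$ be the set of nonnegative integer combinations of these slacks and the constant 1. Let $w:E\cup A\to\mathbb Z$, and let $\nu$ be the maximum weight of a $b$-matching forest. We show that
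$$\nu-w^{\mathsf T}x\in\Sigma.\tag{20}$$
This suffices. The coefficients in (20) form an integer dual solution of value at most $\nu$, while a $b$-matching forest is a primal solution of value $\nu$. As this holds for every integer $w$, both assertions follow.

We may assume that $f(a)\ge1$ for each arc $a$. For if $f(a)=0$, then both $x(a)$ and $-x(a)$ belong to $\Sigma$. Deleting $a$ does not change $\nu$, and each slack of the smaller instance differs from a slack of the original one by an integer multiple of $x(a)$.

We now use the notation of Section 2 and apply Lemma 2 to the function $h$. For each pair $(v,t)$, take an upper index $i$ with $Z_i=\{v\}$ and $\beta_i=b(v)-f(F_{v,t})$. By (11), $\beta_i\ge k$. For each $Z\in\mathcal C$, take $y(Z)$ lower indices with $Z_i=Z$. Theorem 1 gives $\mu=\nu$.

In the identity supplied by Lemma 2, substitute for each $s_i$ an affine function of $x\in\mathbb R^{E\cup A}$, as follows. The last column is computed from (10).
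$$
\begin{array}{l|l|l}
\text{index }i & s_i & s_i-\ell_i\\ \hline
\text{upper, for }(v,t) & f(F_{v,t})-x(F_{v,t}) & x(\hat A_v\setminus F_{v,t})\\
\text{lower, for }Z & x(\delta^{\rm in}(Z)) & b(Z)-k-x(A[Z])
\end{array}
$$
Since $x(a)\in\Sigma$ for each $a\in\hat A$, every basic function becomes a member of $\Sigma$.

Next consider a function $G_{J,F}$, with $U=\bigcup_{i\in J}Z_i$. For an upper and a lower index respectively, $2s_i-\ell_i$ becomes
$$b(v)+f(F_{v,t})-d_x(v)-2x(F_{v,t})\qquad\text{and}\qquad 2b(Z)-k-d_x(Z)-2x(A[Z]).$$
Let $\mathcal L$ consist of the sets $Z_i$ of the lower indices in $J$. Let $F'$ be the union of $F$ and the sets $F_{v,t}$ of the upper indices in $J$. As the sets $Z_i$ $(i\in J)$ are disjoint, the triple $U,\mathcal L,F'$ is admissible in (5). Using (2) and $d_x(U)=2x(E[U])+x(\delta(U))$, we find that $G_{J,F}$ becomes
$$b(U)+b(\cup\mathcal L)-k|\mathcal L|+f(F')-2x(\gamma(U,\mathcal L))-2x(F').$$
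So $\langle G_{J,F}\rangle$ becomes the slack of an inequality (5).

Hence $\nu-h(x)+\sum_is_i\in\Sigma$. By (12),
$$\nu-w^{\mathsf T}x=\Big(\nu-h(x)+\sum_is_i\Big)+\Big(\sum_{a\in\hat A}c(a)x(a)-\sum_Zy(Z)\,x(\delta^{\rm in}(Z))\Big).$$
The second bracket belongs to $\Sigma$ by (6). This proves (20). ∎

To recover Schrijver's theorem, take $b\equiv1$, $k=1$ and $f(F)=2|F|$, and let $\mathcal C$ contain all nonempty sets. After $\mathcal L$ is completed by singletons to a partition of $U$, inequality (5) reads
$$x(\gamma(U,\mathcal L))+x(F)\le\lfloor|U|-\tfrac12|\mathcal L|\rfloor+|F|.$$
The edges of $F$ can be covered by $|F|$ inequalities (1)(ii). If $|\mathcal L|$ is even and positive, one class can be replaced by the inequalities (1)(ii) of its vertices. So all inequalities in (4) and (5) are nonnegative integer combinations of those in (1) and of $0\le1$. Hence (1) is TDI.

Theorem 2 also gives covering results. Let $k=1$, and let $0\le b_0\le b$ be integer. Add a directed loop of capacity $b(v)-b_0(v)$ at each vertex $v$, make (4)(iii) an equation, and use it to eliminate the loop variable. We obtain a TDI system for the convex hull of the integer vectors that satisfy (4)(i), (4)(ii) and
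$$b_0(v)\le x(\delta^{\rm head}(v))\le b(v)\qquad(v\in V),$$
and whose support contains, for each $Z\in\mathcal C$, an arc entering $Z$ or an undirected edge meeting $Z$. The mixed edge covers of [14] are a special case.

Condition (3) cannot be omitted from Theorem 2. Take $V=\{1,2,3\}$, $k=2$ and $b\equiv2$, and let $\mathcal C$ contain all nonempty sets. Let $f$ be additive, and consider the following four arcs, one undirected edge, and vector $x$:
$$
\begin{array}{c|ccccc}
e&(2,1)&(1,2)&(1,3)&(3,2)&\{2,3\}\\ \hline
f(e)&1&3&3&3&3\\
x(e)&1&1&3/2&1/2&1/2
\end{array}
$$
The entries of a $b$-matching forest add up to at most 4. This follows from (4)(iv) if the undirected edge is unused, and from (4)(ii) and (4)(iii) otherwise. The entries of $x$ add up to $9/2$, and $x$ satisfies (4).

It also satisfies (5). For $U\ne\emptyset$, one of the inequalities added in the derivation of (5) has slack at least 1, which makes up for the rounding. If $1\in U$, this is (4)(iii) at vertex 1. Otherwise an arc from vertex 1 enters $U$, and it provides such a slack in (4)(i) or (4)(ii).

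## 5. Facets and unimodular bases

We return to ordinary matching forests in a loopless mixed graph with $m$ edges. Their convex hull $P$ contains 0 and all unit vectors, so it is full-dimensional. Each facet is therefore induced by a unique inequality of (1), up to repetition. We call its coefficient vector the *normal* of the facet.

We use the following form of Schrijver's theorem ([17, Theorem 3 and (27)]; see also [14, Theorem 3.2]).

(21) For each integer objective function, the linear program over (1) has an optimum dual solution in which the sets $\gamma(U,\mathcal L)$ with positive multiplier form a laminar family.

**Theorem 3.** *Let $(V,E,A)$ be a loopless mixed graph and let $w\in\mathbb R^{E\cup A}$. Then $P$ has $m$ facets through a common vertex whose normals form a matrix of determinant $\pm1$ and generate a cone containing $w$. In particular, the facet-inducing inequalities of (1) form a totally dual integral system.*

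**Proof.** Call a matching forest *$w$-optimal* if it has maximum $w$-weight. We show:

(22) for each rational $w$ there are normals $a_1,\dots,a_r$ of facets containing all $w$-optimal matching forests, and integer vectors $z_1,\dots,z_r$, such that $w\in\operatorname{cone}\{a_1,\dots,a_r\}$, $z_i^{\mathsf T}a_i=1$ for all $i$, and $z_i^{\mathsf T}a_j=0$ for $i<j$.

We use induction on the number of matching forests that are not $w$-optimal. Call a facet *narrow* if its inequality has slack 0 or 1 at every matching forest.

*Case 1: some narrow facet contains all $w$-optimal matching forests.* Here we use a peeling step familiar from perfect graphs ([6], [2]). Let $a$ be the normal of the facet, and let $F$ be $w$-optimal. Let $F'$ have maximum weight among the matching forests off the facet. Put $\lambda:=w(F)-w(F')>0$ and $w':=w-\lambda a$.

Then $F'$ and all $w$-optimal matching forests are $w'$-optimal. So (22) holds for $w'$ by induction, and each facet obtained contains both $F$ and $F'$. Placing $a$ and $\chi^F-\chi^{F'}$ in front of the two sequences gives (22) for $w$.

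*Case 2: no narrow facet contains all $w$-optimal matching forests.* We first note:

(23) no inequality (1)(i) or (1)(ii) is tight at all $w$-optimal matching forests.

The inequalities (1)(i) themselves induce narrow facets. Suppose that (1)(ii) for $v$ is tight at all $w$-optimal matching forests. Extend $\delta^{\rm head}(v)$ to a maximal set $K$ of edges no two of which form a matching forest. Then $x(K)\le1$ is valid, and it too is tight at all of them. It is also tight at $\{e\}$ for each $e\in K$, and at some $\{e,e'\}$ with $e'\in K$ for each $e\notin K$. These $m$ matching forests have linearly independent incidence vectors. So $x(K)\le1$ induces a narrow facet, a contradiction. This proves (23).

Let $C$ be the cone of rational vectors $u$ such that every $w$-optimal matching forest is $u$-optimal. Its extreme rays are spanned by the normals of the facets containing all $w$-optimal matching forests. By (23), these normals are 0,1 vectors. Call a set $S$ of edges *good* if $\chi^S\in C$, and *prime* if $\chi^S$ is one of these normals. By extremality, a prime set cannot be partitioned into two or more nonempty good sets. We claim:

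(24) if $u\in C$ and $t>0$, then the level set $\{e\mid u(e)\ge t\}$ is good.

Indeed, apply (21) to a positive integer multiple of $u$ that is integral. By complementary slackness and (23), $u$ is a positive combination of the incidence vectors of a laminar family of good sets. Each level set is a disjoint union of members of this family, and hence is good.

Applying (24) to $\chi^S+\chi^{S'}$ shows that the intersection of two good sets is good. Next let $S$ be good and nonempty. Write $\chi^S=\sum_j\lambda_j\chi^{S_j}$, with the $S_j$ prime and the $\lambda_j$ positive and rational. Then $S_1\subseteq S$. By (24), applied to $\chi^S-\lambda_1\chi^{S_1}$ with $t=1$, the set $S\setminus S_1$ is good. By induction on $|S|$, every good set can be partitioned into prime sets.

Choose such a partition for each of the distinct level sets of $w$. These level sets form a chain. A part $S$ of a smaller level set is partitioned into good sets by the parts of a larger one, so $S$ lies within one of those parts. Hence the distinct parts $S_1,\dots,S_r$ that occur form a laminar family. As $w\in C$ is nonnegative, it lies in the cone generated by their incidence vectors.

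Number the $S_i$ by nonincreasing size. Being prime, $S_i$ is not the union of its proper subsets in the family. So it contains an edge $e_i$ that belongs to no $S_j$ with $j>i$. Taking $a_i:=\chi^{S_i}$ and $z_i:=\chi^{\{e_i\}}$ proves (22).

The matrix $(z_i^{\mathsf T}a_j)$ in (22) is triangular with unit diagonal, so the $a_j$ are linearly independent. Suppose that $w$ is rational and lies in no subspace spanned by fewer than $m$ normals. Then $r=m$. The determinants of the integer matrices $(z_1,\dots,z_m)$ and $(a_1,\dots,a_m)$ have product 1, so both are $\pm1$.

This proves the first assertion for a dense set of vectors $w$. It follows for all $w$, since the cones in question are closed and finite in number. If $w$ is integer, its coordinates in the basis obtained are nonnegative integers. They form an optimum dual solution, because the $m$ facets share a vertex. ∎

## 6. The maximum weight of a matching forest

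Schrijver [17, Section 4] expressed the maximum size of a matching forest by the matching number of an auxiliary graph. Theorem 1 yields a weighted counterpart.

For ordinary matching forests, $\theta(v)$ is the maximum of 0 and the weights of the arcs with head $v$, and $c(a)=\theta(v)-w(a)$ for $a\in\hat A_v$. Let $M$ be a matching in $(V,E)$, covering the vertex set $R$. By Theorem 1, the maximum weight of a matching forest with undirected part $M$ is
$$\theta(V)+\sum_{uv\in M}\big(w(uv)-\theta(u)-\theta(v)\big)-\sum_{Z:\ Z\cap R=\emptyset}y(Z),\tag{25}$$
and it is attained by $M\cup(B_R\cap A)$.

**Theorem 4.** *In a loopless mixed graph with $n$ vertices, $m$ edges and integer weights, a maximum-weight matching forest can be found in time $O(n(m+n\log n))$.*

**Proof.** Extend the support of $y$ to a maximal laminar family $\mathcal Z$ of nonempty subsets of $V$. It contains $V$ and all singletons, and each non-singleton member is the union of two children.

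Construct an undirected graph $H$ from $(V,E)$, giving each edge $uv$ the weight $w(uv)-\theta(u)-\theta(v)$. Put $r_{\{v\}}:=v$. For each non-singleton $Z\in\mathcal Z$, add three vertices $r_Z,p_Z,q_Z$ and an edge $r_Zp_Z$ of weight 0. For each child $Y$ of $Z$, join $r_Y$ to both $p_Z$ and $q_Z$ by *upward* edges of weight $-y(Y)$. Finally, join $r_V$ to one further vertex by an upward edge of weight $-y(V)$. Then $H$ has $4n-2$ vertices and $|E|+5n-4$ edges.

Consider a matching of $H$ that covers all vertices $r_Z$. Let $M$ be its intersection with $E$, and let $R$ be the set covered by $M$. If $Z\cap R=\emptyset$, then $r_Z$ is covered by an upward edge. This is clear for singletons. For larger $Z$ it follows by induction, since the two children use up $p_Z$ and $q_Z$.

Conversely, every matching $M$ of $(V,E)$ extends to such a matching with upward edges at these vertices $r_Z$ only. For a non-singleton $Z$ disjoint from $R$, match its children to $p_Z$ and $q_Z$. For a non-singleton $Z$ meeting $R$, match $r_Z$ to $p_Z$, and match the child disjoint from $R$, if there is one, to $q_Z$. If $R=\emptyset$, use the upward edge at $r_V$.

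By (25), it therefore suffices to find a maximum-weight matching of $H$ among those covering all $r_Z$. The covering requirement is enforced by adding a large constant to the weight of an edge for each of its ends of the form $r_Z$. Gabow's algorithm [8] solves this problem in time $O(n(m+n\log n))$.

It remains to compute $y$ and $B_R$. The sets $Z_i$ in Lemma 1 are distinct and laminar, so there are fewer than $2n$ steps. The candidates for $Z_i$ are the source strong components, other than $\{o\}$, of the graph formed by $a_1,\dots,a_{i-1}$. So each step takes time $O(m+n)$. The set $B_R$ is then found by fewer than $2n$ reachability tests. ∎
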